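\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{assumption}{Regularity Conditions}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathcal Y_0}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}

\title{\textbf{Exact Uniform Minimax Risk for Covariate-Dependent Copula Parameters When the One-Parameter Family Is Unknown}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

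\begin{abstract}
Local likelihood estimation of a covariate-dependent copula parameter presupposes the copula family. We determine what is lost, in supremum norm, when the family is unknown. The margins and the design density are known. The family is indexed by a linear dependence measure, such as Spearman's rho, and has Hellinger smoothness $\gamma>1$. The parameter is a $\beta$-H\"older function of $s$ covariates. Over small neighborhoods of a smooth positive family that is bivariate or bounded below, the minimax risk is asymptotically that of Gaussian regression with variance $\max\{1/I,\kappa\sigma^2\}$, maximized over the parameter range. Here $I$ is the Fisher information and $\sigma^2$ is the efficient variance without any family. For $s\ge2$ we have $\kappa=(\beta/\gamma-s)/(\beta-s)$ if $\gamma<\beta/s$, and $\kappa=0$ otherwise. For $s=1$ we have $\kappa=1$ if $\gamma<\beta$, and $\kappa=0$ if $\gamma>\beta$. One estimator, which uses no candidate families, attains the constant at all these families. The exponent $\kappa$ comes from a sharp estimate of Morse--Sard type for the number of levels of a H\"older function that carry little volume.
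\end{abstract}

\section{Introduction}

By the conditional form of Sklar's theorem \citep{patton}, the law of a response vector given a covariate $Y\in\R^s$ is described by its conditional margins and a conditional copula. The usual semiparametric model takes this copula from a one-parameter family $(c_t)$ and lets the parameter be an unknown smooth function $\theta(y)$. \citet{acar} estimated $\theta$ by local likelihood, and \citet{abegaz} allowed for estimated margins. For known margins and a multivariate covariate, \citet{muia} studies the uniform error of the local likelihood estimator of degree $p$ and gives the order $h^{p+1}+\{\log(1/h)/(Nh^s)\}^{1/2}$.

This theory treats the family as given. In practice the family is picked from a short list by cross-validated prediction \citep{acar,muia}, and the list need not contain it. Fully nonparametric estimators \citep{vog,df} avoid the choice but make no use of the one-parameter structure. For the regular families studied here, knowledge of the family improves the constant in the risk and leaves the rate unchanged. We therefore ask for the exact constant when one assumes only that \emph{some} one-parameter family generates the data.

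Two lines of earlier work are close to this question. The first is adaptive estimation in the sense of \citet{bickel}. In nonparametric regression, \citet{lx} match local likelihood without knowing the error density, and \citet{yss} allow the error law to depend on the covariate. There the parameter acts by translation, so the conditional law determines the score. Here the way in which the parameter acts is itself unknown. The second line concerns exact constants in supremum norm, found for Gaussian models by \citet{korostelev} and \citet{donoho}, and under random design by \citet{bertin} and \citet{gaiffas}. We use their optimal recovery kernels and hypercube priors.

Let $\theta$ range over a H\"older ball of order $\beta$, and let the family have smoothness $\gamma>1$ in its parameter. The Korostelev--Donoho risk for noise variance $V$ is $\psi_N(V)\propto(V\log N/N)^{\beta/(2\beta+s)}$. Under Regularity Conditions~\ref{reg}, with known margins and design density, we show that the minimax risk over a small neighborhood of a family is asymptotically $\psi_N(V)$, where
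\begin{equation}\label{kappa}
V=\max_t\max\Big\{\frac1{I(t)},\ \kappa\,\sigma^2(t)\Big\},\qquad
\kappa=\begin{cases}
\dfrac{\beta/\gamma-s}{\beta-s},& s\ge2,\ \gamma<\beta/s,\\[2mm]
1,& s=1,\ \gamma<\beta,\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
The single case $s=1$, $\gamma=\beta$ is excluded. Here $1/I$ is the variance factor of local likelihood in the true family, and $\sigma^2\ge1/I$ is the efficient variance when no family is assumed.

The formula has a geometric explanation. An estimated score must be centered, and its mean can be learned wherever $\theta$ takes the same value. For $s\ge2$ a regular level set is much larger than a smoothing window, which suggests that the family can always be learned at no cost. For the uniform loss this is false. A peak of $\theta$ can carry almost all the volume at its own level, and then the family cannot be learned elsewhere. There are about $h^{-s}$ windows of width $h$, and we show that $h^{-s\kappa+o(1)}$ of them, but no more, can be of this kind. The squared maximum of the noise is proportional to the logarithm of the number of windows, which gives \eqref{kappa}.

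The paper makes three contributions. The first is the count just described. Its proof uses semialgebraic parametrization and the quantitative Sard theorem of \citet{yomdin}, and its sharpness rests on a nested construction in the spirit of \citet{whitney}. The second is an estimator that learns the score and centers it along level sets. It needs no condition on the gradient of $\theta$, which may even be constant, and it allows unbounded copula densities. The third is the matching lower bound.

Section~\ref{setup} describes the model and the estimator, and Section~\ref{tuning} its tuning. Section~\ref{main} contains the results and their proofs. Section~\ref{num} evaluates the constants in two examples, and Section~\ref{disc} discusses the scope of the results. Three auxiliary lemmas are in the Appendix.

\section{Model Setup and Balanced Local Estimation}\label{setup}

We observe $N$ independent copies of $(U,Y)$. Here $U\in(0,1)^n$ is the vector of conditional probability transforms of the responses, and $Y\in[0,1]^s$ has density $f$. Fix a bounded function $g$ and nondegenerate compact intervals $\Theta_0\subset\operatorname{int}\Theta$. A \emph{family} is a collection $c=(c_t)_{t\in\Theta}$ of copula densities with
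\[
\int g\,c_t=t,\qquad \|c\|_\gamma:=\big\|t\mapsto\sqrt{c_t}\big\|_{C^\gamma(\Theta;L^2)}<\infty .
\]
The first condition gives the parameter a meaning that does not depend on the family. For $n=2$ and $g(u)=12u_1u_2-3$ it is Spearman's rho. Functions in $C^\gamma$ have $q=\lceil\gamma\rceil-1$ derivatives, the last one H\"older of order $\gamma-q$.

Given $Y=y$, the vector $U$ has density $c_{\theta(y)}$. With $p=\lceil\beta\rceil-1$, the function $\theta$ belongs to
\[
\Sigma=\{\theta:[0,1]^s\to\Theta_0:\ [\theta]_\beta\le L\},\qquad
[\theta]_\beta=\sup_{y\ne y'}\frac{\|D^p\theta(y)-D^p\theta(y')\|}{|y-y'|^{\beta-p}},
\]
where we use the operator norm and the Euclidean distance. The loss $\|\cdot\|_{\Y}$ is the supremum norm on a closed cube $\Y\subset(0,1)^s$, and $f_0=\min_{\Y}f$. For a class $\cC$ of families, put
\[
\cR_N(\cC)=\inf_{\hat\theta}\ \sup_{c\in\cC}\ \sup_{\theta\in\Sigma}E\|\hat\theta-\theta\|_{\Y}.
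\]

Write $E_t$ and $\Var_t$ for moments under $c_t$, and call $\dot E_tS=\frac{d}{dt}E_tS$ the \emph{slope} of a bounded statistic $S$. Define
\[
I(t)=4\|\partial_t\sqrt{c_t}\|_2^2,\qquad
\sigma^2(t)=\inf_{a_k\in L^2[0,1]}\Var_t\Big\{g(U)-\sum_{k=1}^na_k(U_k)\Big\}.
\]
The second quantity is the efficiency bound for a mean when only the margins are known \citep{brw}. The Cram\'er--Rao inequality gives $1/I\le\sigma^2$. Set
\[
\bar v(c)=\max_{\Theta_0}1/I,\qquad \bar\sigma^2(c)=\max_{\Theta_0}\sigma^2,\qquad V(c)=\max\{\bar v(c),\kappa\bar\sigma^2(c)\}.
\]
Throughout, $h=(\log N/N)^{1/(2\beta+s)}$, $r=h^\beta$ and $N_h=Nh^s$, so that $N_hr^2=\log N$. The Korostelev--Donoho risk is
\[
\psi_N(V)=A(x_V)\,r,\qquad x_V^2=\frac{2sV}{(2\beta+s)f_0},\qquad
A(x)=\sup\{\varphi(0):[\varphi]_\beta\le L,\ \|\varphi\|_{L^2(\R^s)}\le x\}.
\]
Rescaling shows that $A(x)=A(1)x^{2\beta/(2\beta+s)}$.

We now describe the estimator. It depends on an integer $d$ and on constants $\eps,\eps',\delta>0$, each chosen small enough in terms of those before it. Split the data into a pilot sample and a validation sample, both of size $\lfloor\eps N\rfloor$, and a main sample.

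Since $E\{g(U)\mid Y\}=\theta(Y)$ and $g$ is bounded, local polynomial least squares on the pilot sample has uniform error $O(r)$ with probability $1-O(1/N)$. This is the classical rate of \citet{stone}, with the probability supplied by Bernstein's inequality. Replacing the fit by a nearest point of a finite $r$-net of $\Sigma$, we obtain $\tilde\theta\in\Sigma$ with
\begin{equation}\label{pilot}
P\Big(\sup_{[0,1]^s}|\tilde\theta-\theta|>C_0r\Big)=O(1/N).
\end{equation}

Let $\mathcal V$ be the set of multiples of $\eps$ in $(0,\|g\|_\infty^2+1]$. For each $V\in\mathcal V$, Lemma~\ref{kernel} provides a kernel $K_V$, supported in a ball of radius $R\ge1$, such that $K_V\theta(y)=\int K_V(x)\theta(y+hx)\,dx$ satisfies
\begin{equation}\label{opt}
\sup_{\theta\in\Sigma}\|K_V\theta-\theta\|_{\Y}+\lambda_V\le(1+\eps)\psi_N(V),\qquad \lambda_V=x_V\|K_V\|_2\,r .
\end{equation}
On a subsample of size $N'\asymp N$ it also provides weights $w=w^V(y)$ that vanish outside the \emph{window} $B(y,Rh)$. Write $w\cdot\theta=\sum w_i\theta(Y_i)$ and $w\cdot S=\sum w_iS(U_i)$. With probability tending to one, uniformly in $y\in\Y$ and $\theta\in\Sigma$,
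\begin{equation}\label{weights}
\begin{gathered}
\textstyle\sum w_i=1,\qquad \|w\|_1\lesssim1,\qquad \|w\|_\infty\asymp\|w\|_2^2\asymp1/N_h,\qquad w\cdot\theta=K_V\theta(y)+o(r),\\
\{2sV\log(1/h)\}^{1/2}\|w\|_2\le(N/N')^{1/2}\lambda_V+o(r).
\end{gathered}
\end{equation}

Partition $\R$ into \emph{bins} of length $b=r^{1/\gamma}/\log N$. Assign observation $i$ of the main sample to the bin containing $\tilde\theta(Y_i)$. Say that a vector $v$ \emph{balances} $w$ if it vanishes on every bin on which $w$ vanishes, and
\begin{equation}\label{balance}
\begin{gathered}
\sum_{i\text{ in the bin}}(v_i-w_i)\,\tilde\theta(Y_i)^l=0\quad\text{for every bin and }0\le l\le q,\\
\|v\|_1\le C_\gamma\|w\|_1,\qquad \|v\|_\infty\le2\|w\|_\infty ,
\end{gathered}
\end{equation}
where $C_\gamma=(q+1)(2q+1)^q$. The vector $w$ balances itself. Other balancing vectors may use observations far from $y$.

Take a grid of mesh $\eps'h$ in $\Y$. At each grid point let $v$ be the balancing vector of least Euclidean norm. If $\|v\|_2>\eps'\|w\|_2$, call the point \emph{isolated} and reset $v=w$. Define
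\begin{equation}\label{est}
\check\theta(y)=\sum_iw_iS_i(U_i)+\sum_iv_i\,(G_i-S_i)(U_i).
\end{equation}
The function $S_i$ approximates the score divided by the information, up to an unknown additive constant. The function $G_i$ is $g$ minus an additive function of mean zero. Both are selected in Section~\ref{tuning}. The first sum in \eqref{est} imitates a scoring step of local likelihood, and the second supplies its centering. \citet{yss} stabilize an estimated score with data from a wider window. Here that role is played by the level sets of the pilot.

Finally, for $y\in\Y$ with nearest grid point $y'$, let $\hat\theta(y)-\tilde\theta(y)$ be $\check\theta(y')-\tilde\theta(y')$, truncated to $[-C_0r,C_0r]$.

\section{Model Tuning}\label{tuning}

No list of copula families is used. Let $\mathcal S_d$ consist of $g$ and the polynomials on $[0,1]^n$ with degree and supremum norm at most $d$. Let $\mathcal G_d$ consist of the functions $g-a$, where $a$ is such a polynomial, is additive, and has integral zero. Uniform margins give $E_tG=t$ for $G\in\mathcal G_d$ in every family. We select from finite nets of these two compact sets, the first containing $g$. The nets are so fine that passing to a nearest element changes slopes and variances by at most $\eps'$ whenever $\|c\|_\gamma\le d$.

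\subsection{Score and Kernel Selection}\label{select}

Group consecutive bins into \emph{segments} of length between $\delta$ and $2\delta$. We consider only segments that meet the image under $\tilde\theta$ of some window, and for each we fix the center $y_1$ of such a window. Estimate the variance of each net element $S$ by $w\cdot S^2-(w\cdot S)^2$, using validation weights at $y_1$ with any one of the kernels.

Let $\ell$ be the smaller of $\delta$ and half the oscillation of $\tilde\theta$ on $\Y$. Suppose that $\ell\ge C_1r$, where $C_1$ is a large constant. Choose $y_2\in\Y$ with $|\tilde\theta(y_2)-\tilde\theta(y_1)|=\ell$. Form the contrast $e=w(y_2)-w(y_1)$ on the validation sample, and estimate the slope of $S$ by $(e\cdot S)/(e\cdot g)$.

Among the $S$ with estimated slope within $3\eps'$ of one, select one of least estimated variance. Select also a $G$ of least estimated variance. These are $S_i$ and $G_i$ for all observations in the segment. In \eqref{est} use the smallest $V\in\mathcal V$ that is at least $\max\{\widehat{\Var}\,S,\ \kappa\widehat{\Var}\,G\}+2\eps'$ for every segment.

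\subsection{Nearly Constant Parameter Functions}\label{flat}

If $\ell<C_1r$, the pilot does not locate two distinguishable levels, and the score may be impossible to learn. Let $w^*$ give equal weights, of sum one, to the observations in $\Y$, and put $\lambda_V^+=(1-2\eps)^{-1/2}\lambda_V+\eps r$. Use the variance estimates of any one segment. For each pair $(S,V)$ with $\widehat{\Var}\,S+2\eps'\le V$, maximize
\[
|\{w^V(y)-w^*\}\cdot S|
\]
over the grid, on the main sample. If none of these maxima exceeds its threshold $\lambda_V^+$, replace \eqref{est} by the constant $\check\theta=w^*\cdot g$. Otherwise take a pair that exceeds its threshold and its maximizer $y$. Form $e=w^V(y)-w^*$ on the validation sample, and proceed as in Section~\ref{select} with this contrast.

\section{Main Results}\label{main}

\begin{assumption}\label{reg}
Conditions (R1)--(R3) are assumed throughout. Condition (R4) is needed only for lower bounds.
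\begin{enumerate}[label=(R\arabic*)]
\item The density $f$ is known, continuous and positive on $[0,1]^s$.
\item The function $\theta$ belongs to $\Sigma$, where $\beta,L>0$ are known.
\item The smoothness $\gamma>1$ is known, and $\gamma\ne\beta$ if $s=1$.
\item The function $(t,u)\mapsto c_t(u)$ is positive and $C^\infty$ on $\Theta\times(0,1)^n$. If $n\ge3$, it is bounded away from zero.
\end{enumerate}
\end{assumption}

We use two results from real geometry. The complexity of a semialgebraic set refers to the ambient dimension and to the number and degrees of its defining polynomials. It does not depend on their coefficients.
\begin{enumerate}
\item[(YG)] For every $k_0$, a semialgebraic set $X\subset[-1,1]^{d'}$ is the union of the images of at most $C$ semialgebraic maps $(0,1)^{d'}\to X$, each with $C^{k_0}$ norm and complexity at most $C$. Here $C$ depends only on $k_0$ and the complexity of $X$. This is the Yomdin--Gromov lemma; see \citet{gromov} and \citet[Theorem~1]{bn}.
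\item[(S)] Let $\phi:(0,1)^{d'}\to\R^s$ have $C^{k_0+1}$ norm at most $C$. The image of the set where the $j$th singular value of $D\phi$ is less than $1/m$ can be covered by $C'm^{j-1+d'/k_0}$ balls of radius $1/m$. Here $C'$ depends only on $C,d',s,k_0$. This is a case of the quantitative Sard theorem; see \citet{yomdin} and \citet[Chapter~9]{yc}.
\end{enumerate}

The first lemma is the main step. If $\theta$ varies by $\omega$ over a window, that window alone gives the values of $\theta$ a density of order $h^s/\omega$. The lemma counts the levels at which the rest of the cube adds little to this.

\begin{lemma}\label{sard}
Let $s\ge2$, $1<\gamma\le\beta$, $\theta\in\Sigma$ and $h^{\beta/\gamma}\le\omega\le h$. Fix $C_2>0$. Let $\cP\subset\Y$ be a set of points whose values under $\theta$ are $\omega$-separated. Suppose that, for every $y\in\cP$,
\begin{enumerate}[label=(\alph*)]
\item the oscillation of $\theta$ on $B(y,h)$ is at most $C_2\omega$;
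\item some nondegenerate interval $J_y\subset\theta(y)+[-C_2\omega,C_2\omega]$ satisfies
\[
\vol\theta^{-1}(J_y)\le h^s\log^4(1/h)\,|J_y|/\omega .
\]
\end{enumerate}
Then $|\cP|\le h^{-s\kappa-o(1)}$ as $h\to0$, uniformly in $\theta$, $\omega$ and $\cP$.
\end{lemma}

\begin{proof}
Fix $0<\eta<1/\beta$. Implied constants may depend on $\eta$. Let $P_y$ be the Taylor polynomial of $\theta$ of degree $p$ at $y$. Since $\omega\ge h^\beta$, condition (a) and the equivalence of norms on polynomials give
\begin{equation}\label{jets}
\|D^l\theta(y)\|\lesssim\omega h^{-l}\qquad(y\in\cP,\ 1\le l\le p).
\end{equation}
For $h<D\le1$ define $T(D)$ and $a(D)$ by
\[
T(D)=\max\{D^\beta/\omega,\ D/h\},\qquad D=h\,T(D)^{a(D)} .
\]
Then $1/a(D)=\max\{1,\ \beta-\log(\omega/h^\beta)/\log(D/h)\}$. Thus $a$ is nonincreasing, with values in $[1/\beta,1]$. Also $T$ is increasing and $T(1)=1/\omega$.

\step{Step 1: branching scales.}
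Order the points by their values and keep one in every $\lceil h^{-\eta}\rceil$. The remaining values are $\omega h^{-\eta}$-separated, so by (a) the points are $h$-separated.

Let $m$ be a large integer, to be chosen in terms of $s,\beta,\eta$ only. Consider the $m$-adic cubes of side $m^{-l}$, down to the first generation $l_*$ with side at most $h$. A cube of generation $l_*$ contains $O(1)$ points, of which we keep one. We next apply the standard uniformization of a tree. Working upward, we use the dyadic pigeonhole principle and discard points until all occupied cubes of generation $l<l_*$ have the same number $b_l$ of occupied children. This retains a fraction at least $(C\log m)^{-l_*}$, which is $\gtrsim h^\eta$ for large $m$. In Steps 2 and 3, $\cP$ denotes the retained set.

Let $j_l$ be the number of $j\in\{1,\dots,s\}$ with $b_l\ge m^{j-1+\eta}$, so that $b_l\le m^{j_l+\eta}$. Let $\rho_j$ be the smallest $m^{-l}$ with $j_l\ge j$, and put $\rho_j=1$ if there is none. Then $\rho_1\le\dots\le\rho_s$, and the original set has cardinality
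\begin{equation}\label{count}
|\cP|\lesssim h^{-2\eta}\prod_lb_l\lesssim h^{-3\eta}\prod_{j=1}^s\rho_j^{-1}.
\end{equation}
If all $j_l$ vanish, this bound is $h^{-3\eta}$ and suffices. Otherwise put $a_j=a(\rho_j)$. We shall prove that, for small $h$,
\begin{equation}\label{claim}
a_1+\dots+a_s<1+\eta .
\end{equation}

\step{Step 2: charts along which $\theta$ is flat.}
Put $\eta_1=\eta^2/(2s)$ and $\nu=\lceil\beta/\eta_1\rceil$. We consider polynomial maps $\Psi$ into $\R^s$ of degree at most $\nu$, whose variables are divided into blocks. Each block has a weight, and $\alpha$ is the resulting vector of weights of the variables. A block has \emph{rank} $j$ if the derivative of $\Psi$ at $0$ in that block has $j$th singular value at least $1/m$. Call $\Psi$ a \emph{chart of scale $D$ at $y$} if $\Psi(0)=y$ and, for all multi-indices with $1\le|\mu|\le\nu$,
\begin{equation}\label{chart}
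|\partial^\mu\Psi(0)|\le CD^{1-|\mu|},\qquad
|\partial^\mu(P_y\circ\Psi)(0)|\le\frac{C\omega\tau}{h^{|\mu|}\tau^{\alpha\cdot\mu}},
\end{equation}
with $\tau=T(D)$.

If $y\in\cP$, the second bound also holds with $\tau=1$, by \eqref{jets} and the chain rule. Its right side is a power of $\tau$, so it then holds for all $1\le\tau\le T(D)$. In particular, a chart at a point of $\cP$ is also a chart of every smaller scale. The map $\zeta\mapsto y+\zeta$ is a chart of scale $1$, with one block of rank $s$ and weight $a(1)$.

Call generation $l$ a \emph{record} if $j_l\ge1$ and $j_l>j_{l'}$ for all $l'>l$. There are at most $s$ records. We pass through them from coarse to fine, adding one block at each. Let $l$ be a record, $D=m^{-l}$, $j=j_l$ and $\Delta=\omega T(D)$. Suppose that all points of $\cP$ in an occupied cube $Q$ of this generation have charts of scale $D$, with a common block structure and with weights at most $a(D)$.

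Let $P$ be the Taylor polynomial of $\theta$ at one point of $Q$. For $y\in Q$, the derivatives of $P-P_y$ of order $i\le p$ at $y$ are $O(D^{\beta-i})$. The first bound in \eqref{chart} therefore gives
\[
|\partial^\mu\{(P-P_y)\circ\Psi\}(0)|\lesssim D^{\beta-|\mu|}\le\Delta D^{-|\mu|}.
\]
Since the weights are at most $a(D)$, we may exchange $P_y$ and $P$ in \eqref{chart} at the cost of changing $C$. For $y\in\cP\cap Q$ we also have $|\nabla P(y)|\lesssim\omega/h+D^{\beta-1}\lesssim\Delta/D$.

Let $X$ be the set of all $\Psi$ that satisfy the rank conditions, the bounds \eqref{chart} with $P$ in place of $P_y$, and
\[
\Psi(0)\in Q\cap\Y,\qquad |\nabla P(\Psi(0))|\le C\Delta/D .
\]
Use as coordinates on $X$ the position of $\Psi(0)$ in $Q$, divided by $D$, together with $\nabla P(\Psi(0))$ and all the derivatives in \eqref{chart}, each divided by its bound. Then $X$ is a semialgebraic subset of a cube $[-1,1]^{d'}$. Its complexity is bounded in terms of $s,\beta,\eta$, independently of $m$, $C$ and $h$. By (YG), it is covered by a bounded number of maps $x\mapsto\Psi_x$, along which all these coordinates have bounded derivatives up to order $1+\max\{\nu,\lceil2d'/\eta\rceil\}$.

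Call $x$ \emph{regular} if the derivative of $x\mapsto\Psi_x(0)/D$ has $j$th singular value at least $1/m$. For regular $x$, let $\Psi_x'(\xi,\zeta)$ be the Taylor polynomial of degree $\nu$ at the origin of
\[
(\xi,\zeta)\mapsto\Psi_{x+\xi/D}(\zeta).
\]
This is a chart of scale $D$ at $\Psi_x(0)$, with a new block $\xi$ of rank $j$ and weight $a(D)$. Indeed, each derivative in $\xi$ contributes a factor $1/D=1/\{hT(D)^{a(D)}\}$ to the bounds on the coordinates. The only derivatives not covered by this observation are those of $P\circ\Psi'_x$ in $\xi$ alone. For these we use
\begin{equation}\label{along}
\partial_xP(\Psi_x(0))=\nabla P(\Psi_x(0))\cdot\partial_x\Psi_x(0),
\end{equation}
which is $O(\Delta)$ together with its derivatives of order less than $\nu$.

By (S), the points $\Psi_x(0)$ with $x$ not regular meet at most $C'm^{j-1+\eta/2}$ children of $Q$, with $C'$ independent of $m$. There are at least $m^{j-1+\eta}$ occupied children. For large $m$, at least half of them therefore contain only points of $\cP$ that have a regular parameter. We continue from an occupied descendant of such a child in the next record generation.

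\step{Step 3: crossing a level.}
At the last record, $D=\rho_1$. Write $T=T(D)$. The regular set of each parametrizing map is semialgebraic, with complexity bounded independently of $m$, and so is its number of path components. At least $m^\eta/2$ points of $\cP$ have regular parameters. For large $m$, three of them have parameters in one component. Denote them by $y^-,y^0,y^+$ in increasing order of $\theta$, and let $x^\pm$ be the parameters of $y^\pm$.

For regular $x$ and $1\le\tau\le T$, let $\zeta_1,\zeta_2,\dots$ be independent and uniform on $[-1,1]$, one for each variable of the chart, and put
\[
Z_{x,\tau}=\Psi_x'\big(h^{1+\eta_1}\tau^{\alpha_1}\zeta_1,\ h^{1+\eta_1}\tau^{\alpha_2}\zeta_2,\ \dots\big).
\]
All arguments are at most $h^{\eta_1}D$ in size. Hence $Z_{x,\tau}\in[0,1]^s$ for small $h$, and the derivative of $\Psi'_x$ varies by $O(h^{\eta_1})$ over this box.

Select $s$ variables as follows. Take from the last block as many as its rank, then take variables from the preceding block until its rank is reached, and so on. By the rank conditions, each new column of the derivative can be chosen at distance $\gtrsim1$ from the span of the earlier ones. The selected weights are $a_1,\dots,a_s$. Given the other variables, $\Psi'_x$ is bi-Lipschitz in the selected ones. Thus
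\begin{equation}\label{density}
Z_{x,\tau}\text{ has a density bounded by }C\big(h^{s+s\eta_1}\tau^{a_1+\dots+a_s}\big)^{-1}.
\end{equation}

Let $y=\Psi_x(0)$, and suppose that $\tau=T$ or $y\in\cP$. We show that $\theta(Z_{x,\tau})$ is $O(\omega\tau)$-Lipschitz in $\zeta$. The coefficients of the polynomial $P_y(Z_{x,\tau})$ of degrees $1$ to $\nu$ are $O(\omega\tau)$ by \eqref{chart}. Those of higher degree are $O(h^{\eta_1\nu})=O(\omega)$. The map $\zeta\mapsto Z_{x,\tau}$ is $O(h\tau^{a_1})$-Lipschitz, so the remainder $(\theta-P_y)(Z_{x,\tau})$ has Lipschitz constant $O((h\tau^{a_1})^\beta)$. Finally $(h\tau^{a_1})^\beta\le\omega\tau$, because this holds at $\tau=1$ and at $\tau=T$.

The variable $\theta(Z_{x,\tau})$ is a continuous function on a cube. Its median is therefore unique, and it depends continuously on $(x,\tau)$. Move from $(x^-,1)$ to $(x^-,T)$, then through the component to $(x^+,T)$, and then to $(x^+,1)$. At $(x^\pm,\tau)$ the median is $\theta(y^\pm)+O(\omega\tau)$. Hence at some point of this path it equals the midpoint of $J=J_{y^0}$.

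At that point $\tau\gtrsim h^{-\eta}$. On the first and last legs this follows from the separation of the values. On the middle leg it follows from $\omega h^{-\eta}\le\theta(y^+)-\theta(y^-)\lesssim\omega T$, where we used \eqref{along} and $|\theta-P|\lesssim\Delta$ on $Q$.

Let $F$ be $\theta(Z_{x,\tau})$ truncated to $J$. If $P\{\theta(Z_{x,\tau})\in J\}\le1/4$, then $F$ equals each endpoint of $J$ with probability at least $1/4$. The $L^1$ Poincar\'e inequality on the cube then gives
\[
|J|/4\le E|F-EF|\lesssim E|\nabla F|\lesssim\omega\tau\,P\{\theta(Z_{x,\tau})\in J\}.
\]
Since $|J|\lesssim\omega$, the probability is $\gtrsim|J|/(\omega\tau)$ in either case. By \eqref{density},
\[
\vol\theta^{-1}(J)\gtrsim h^{s+\eta^2/2}\,\tau^{a_1+\dots+a_s-1}\,|J|/\omega .
\]
If \eqref{claim} failed, this would be $\gtrsim h^{s-\eta^2/2}|J|/\omega$, contrary to (b).

\step{Step 4: the exponent.}
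Write $\omega=h^k$ and $\rho_j=h^{1-x_j}$, so that $k\le\beta/\gamma$ and $0<x_j\le1$. Since $s\ge2$ and every $a_j\ge1/\beta>\eta$, inequality \eqref{claim} forces $a_j<1$. Hence $T(\rho_j)=\rho_j^\beta/\omega$, which gives $a_j>1/\beta$ and
\[
x_j=\frac{\beta-k}{\beta-1/a_j}.
\]
This is a convex decreasing function of $a_j$. Put $s'=s/(1+\eta)$. By \eqref{claim} and Jensen's inequality, $s'<\beta$ and
\[
1\ge\frac1s\sum_jx_j\ge\frac{\beta-k}{\beta-s'} .
\]
It follows that $s'\le\beta/\gamma$ and $\prod_j\rho_j^{-1}\le h^{-s(\beta/\gamma-s')/(\beta-s')}$. If $\beta/\gamma<s$, this is impossible for small $\eta$, so all $j_l$ vanish. Otherwise the exponent tends to $-s\kappa$ as $\eta\to0$. In both cases \eqref{count} proves the lemma.
\end{proof}

\begin{lemma}\label{isolated}
Conditionally on $\tilde\theta$, with probability tending to one uniformly in $\tilde\theta\in\Sigma$, at most $h^{-s\kappa-o(1)}$ grid points are isolated.
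\end{lemma}

\begin{proof}
There is nothing to prove if $\kappa=1$. Attach to observation $i$ the vector $(\tilde\theta(Y_i)^l)_{0\le l\le q}$. Call $i$ \emph{$D$-deep} if this vector is a linear combination of the vectors in its bin, with coefficients $a^{(i)}$ satisfying $\|a^{(i)}\|_1\le C_\gamma$ and $\|a^{(i)}\|_\infty\le C_\gamma/D$. For an integer $D\ge1$ we have two facts.
\begin{enumerate}[label=(\roman*)]
\item In each bin, all but at most $(q+1)D$ observations are $D$-deep.
\item Cut a bin into $2q+1$ equal parts. If each part contains at least $D$ observations, then all observations in the bin are $D$-deep.
\end{enumerate}
For (i), remove $D$ times in succession a basis of maximal volume from the remaining vectors. This is the barycentric spanner of \citet{ak}. By Cramer's rule, each vector left at the end has coordinates in $[-1,1]$ in each of these bases. Average the $D$ representations. For (ii), use Lagrange interpolation with one node in each odd-numbered part, and average over all choices of nodes.

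For a grid point $y$, let $\omega_y$ be the smallest number $2^lr^{1/\gamma}$, $l\ge0$, that bounds the oscillation of $\tilde\theta$ on the window. Put
\[
D_y=\lceil N_h(\log N)^3\,b/\omega_y\rceil .
\]
Here $N_hb/\omega_y$ exceeds a positive power of $N$. We count observations in only polynomially many fixed sets. By Bernstein's inequality we may therefore assume that each count is within a factor two of its mean, up to an additive $\log^2N$. Call $y$ \emph{bad} if more than $N_h/\log N$ observations in its window are not $D_y$-deep.

\step{Only bad points are isolated.}
Call a bin \emph{heavy} if its preimage in the window has volume greater than $h^s(\log N)^2b/\omega_y$. There are none if $\omega_y=r^{1/\gamma}$. Otherwise $\tilde\theta$ is within $O(r)=o(b)$, on the window, of a polynomial of degree $p$ with oscillation of order $\omega_y$. The heavy bins have total length $O(\omega_y/\log^2N)$.

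For polynomials $P$ of degree $p$ and oscillation one on a fixed ball, $\vol P^{-1}(E)\to0$ uniformly as $|E|\to0$. Indeed, some partial derivative has supremum $\gtrsim1$, so it is bounded away from zero outside a set of small volume, and $P$ is at most $p$-to-one on each line on which it is not constant. The heavy bins thus contain $o(N_h)$ observations of the window.

Suppose that $y$ is not bad. For each $D_y$-deep observation $i$ outside the heavy bins, replace its weight $w_i$ by the vector $w_ia^{(i)}$. Keep the other $o(N_h)$ weights. The replaced part has $\ell^1$ norm $O(1)$ and supremum norm
\[
\lesssim\frac1{N_h}\cdot\frac{N_h(\log N)^2b/\omega_y}{D_y}\le\frac1{N_h\log N}.
\]
The resulting vector balances $w$ and has squared norm $o(1/N_h)$. So $y$ is not isolated.

\step{There are few bad points.}
Fix one of the $O(\log N)$ possible values $\omega$ of $\omega_y$. Consider the bad points with $\tilde\theta(y)$ in a given interval of length $\omega$. Their windows meet $O(\omega/b)$ bins. By (i), these bins contain $O(N_h\log^3N)$ observations that are not deep. Each observation lies in $O(1)$ windows, so there are $O(\log^4N)$ such points. It remains to bound a set of bad points with $\omega$-separated values.

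By (ii), each bad point has an interval $J_y$ of length $b/(2q+1)$, within $2\omega$ of $\tilde\theta(y)$, that contains fewer than $D_y$ observations. Hence
\[
\vol\tilde\theta^{-1}(J_y)\lesssim h^s(\log N)^3|J_y|/\omega .
\]
If $\gamma\le\beta$, then $s\ge2$ and $\omega\lesssim h$, and Lemma~\ref{sard} applies with $\min(\omega,h)$.

If $\gamma>\beta$, then $b^{1/\min(\beta,1)}$ exceeds $h$ by a positive power of $N$. Were the midpoint of $J_y$ a value of $\tilde\theta$ on $\Y$, the set $\tilde\theta^{-1}(J_y)$ would contain a ball with radius of this order, contrary to the last display. So $\tilde\theta(y)$ is within $2\omega$ of the maximum or minimum of $\tilde\theta$ on $\Y$, and there are $O(1)$ separated values.
\end{proof}

The variance attainable within the sets $\mathcal S_d$ and $\mathcal G_d$ is
\[
V_d(c)=\sup_{t\in\Theta_0}\max\Big\{\min_{S\in\mathcal S_d:\ \dot E_tS=1}\Var_tS,\ \ \kappa\min_{G\in\mathcal G_d}\Var_tG\Big\}.
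\]
If $\|c\|_\gamma\le d$, then $1/(4d^2)\le V_d(c)\le\|g\|_\infty^2$.

\begin{lemma}\label{upper}
There is a constant $C_d$, not depending on $\eps$, such that for all large $N$
\[
E\|\hat\theta-\theta\|_{\Y}\le\psi_N(V_d(c))+C_d\,\eps r\qquad\text{whenever }\theta\in\Sigma\text{ and }\|c\|_\gamma\le d .
\]
\end{lemma}

\begin{proof}
All estimates are uniform in $(c,\theta)$. By \eqref{pilot} we may assume that $|\tilde\theta-\theta|\le C_0r$. The function $\theta-\tilde\theta$ has seminorm at most $2L$, so for small $\eps'$ it varies by at most $\eps r$ between a point and the nearest grid point. Truncation does not increase the error at grid points, and it keeps the error below $2C_0r$ everywhere. It therefore suffices to bound $|\check\theta-\theta|$ on the grid with probability tending to one.

We use the following consequence of Bernstein's inequality. Consider at most $h^{-s\kappa'-o(1)}$ sums of independent centered terms of size $O(1/N_h)$, each sum having variance at most $\varsigma^2\asymp1/N_h$. With probability tending to one, all are bounded by
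\begin{equation}\label{bern}
\varsigma\{2s\kappa'\log(1/h)\}^{1/2}+o(r).
\end{equation}
A single such sum is $o_p(r)$. Note also that $t\mapsto E_tS$ has bounded $C^\gamma$ norm when $S$ is bounded.

\step{The slopes.}
Suppose that $\ell\ge C_1r$. Then $|e\cdot\theta|\ge\ell/2$ if $C_1$ is large. On both windows, $\theta=\theta(y_1)+O(\ell)$. This is clear if $\ell=\delta$. Otherwise it holds on $\Y$, and it extends to the windows by Taylor's formula and the equivalence of norms on polynomials. Since $\sum e_i=0$,
\begin{equation}\label{slope}
\frac{e\cdot S}{e\cdot g}=\dot E_{\theta(y_1)}S+O(\ell^{\min(\gamma,2)-1})+o_p(1).
\end{equation}

Suppose next that $\ell<C_1r$. Then $\theta=t+O(r)$ on all windows, for some $t\in\Theta_0$. With $\bar\theta=E\{\theta(Y)\mid Y\in\Y\}$, the statistic $\{w^V(y)-w^*\}\cdot S$ has conditional mean
\[
\dot E_tS\,\{K_V\theta(y)-\bar\theta\}+o_p(r).
\]
By \eqref{weights} and \eqref{bern}, its noise is at most $\lambda_V^+-\eps r/2$ for all grid points and all tested pairs. If a threshold is exceeded, then $|K_V\theta(y)-\bar\theta|\gtrsim r$ at the corresponding maximizer. There are boundedly many maximizers, and they depend only on the main sample. Their noise on the validation sample is thus $o_p(r)$, and \eqref{slope} holds again.

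If no threshold is exceeded, let $S$ be a net element nearest to the minimizer at $t$ in the definition of $V_d(c)$. Its slope is within $\eps'$ of one, and it is tested with some fixed $V\le V_d(c)+2\eps$. At a nonrandom grid point maximizing $|K_V\theta-\bar\theta|$, the noise is $o_p(r)$. Hence $|K_V\theta-\bar\theta|\le\lambda_V^+/(1-\eps')+o_p(r)$ on the whole grid. Since $w^*\cdot g=\bar\theta+o_p(r)$, inequality \eqref{opt} gives the required bound for the constant estimator.

\step{The selected functions.}
In all remaining cases \eqref{slope} holds, and the variance estimates are consistent. For small $\delta$, all estimated slopes and variances are therefore within $2\eps'$ of their true values at every $t$ within distance $\delta$ of the segment. For these $t$ the selection rule gives
\begin{equation}\label{valid}
|\dot E_tS-1|\le5\eps',\qquad \Var_tS\le V,\qquad \kappa\Var_tG\le V,\qquad V\le V_d(c)+2\eps .
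\end{equation}
The number of possible selections is bounded. By a union bound, it suffices to analyze \eqref{est} for a fixed selection satisfying \eqref{valid}, conditionally on the pilot and the covariates.

\step{Bias.}
Put $M_i(t)=t-E_tS_i$. The mean of \eqref{est} is
\[
w\cdot\theta+\sum_i(v_i-w_i)M_i(\theta(Y_i)).
\]
By \eqref{valid}, replacing $\theta(Y_i)$ by $\tilde\theta(Y_i)$ changes $M_i$ by at most $5\eps'C_0r$. On each bin, $M_i$ is within $O(b^\gamma)=o(r)$ of a polynomial of degree $q$, which \eqref{balance} annihilates. For small $\eps'$, the mean is therefore within $\eps r$ of $K_V\theta(y)$.

\step{Noise.}
At a point that is not isolated, the standard deviation of \eqref{est} is at most $(\sqrt V+C_d\eps')\|w\|_2$. We apply \eqref{bern} to these points with $\kappa'=1$. At an isolated point, $\check\theta=\sum w_iG_i(U_i)$. By Lemma~\ref{isolated} we may apply \eqref{bern} to these points with $\kappa'=\kappa$. In both cases \eqref{valid} and \eqref{weights} bound the noise by $\lambda_V^+$. Inequality \eqref{opt} completes the proof.
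\end{proof}

For $\varrho>0$, let $\cC_\varrho(c)$ be the set of families $c'$ for which $\sqrt{c'}-\sqrt c$ has norm at most $\varrho$ in $C^\gamma(\Theta\times[0,1]^n)$.

\begin{lemma}\label{lower}
Let the family $c$ satisfy (R4). Then $\cR_N(\{c\})\ge(1-o(1))\psi_N(\bar v(c))$. If $\kappa>0$, then also $\cR_N(\cC_\varrho(c))\ge(1-o(1))\psi_N(\kappa\bar\sigma^2(c))$ for every $\varrho>0$.
\end{lemma}

\begin{proof}
Fix $\eps>0$ and write $I_z(t)=\int(\partial_tc_t+z)^2/c_t$. For the first claim take $z=0$, $\kappa'=1$, and $t_0\in\operatorname{int}\Theta_0$ with $1/I(t_0)>\bar v(c)-\eps$. For the second take any $0<\kappa'<\kappa$. By Lemma~\ref{direction} and the continuity of $I_z$, there are $t_0\in\operatorname{int}\Theta_0$ and $z\in C_c^\infty((0,1)^n)$, with zero margins and $\int gz=0$, such that $1/I_z(t_0)>\bar\sigma^2(c)-\eps$.

Put $V=\kappa'/\{(1+\eps)^3I_z(t_0)\}$. Let $\varphi(x)=\Phi(|x|^2)$ be given by Lemma~\ref{extremal} for $x_V$, with $\Phi$ supported in $[-R^2,R^2]$. Fix a ball $B_0\subset\Y$ on which $f\le(1+\eps)f_0$. We shall choose a function $\theta_0$, points $y_1,\dots,y_M\in B_0$ with $M\gtrsim h^{-s\kappa'}$, and functions $\eta_j^\pm$. For $\xi\in\{\pm1\}^M$ we then set
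\[
\theta_\xi(y)=\theta_0(y)+r\sum_j\xi_j\,\varphi\Big(\frac{y-y_j}h\Big),\qquad c^\xi_t=c_t+z\sum_j\eta_j^{\xi_j}(t).
\]
The points will be separated by a large multiple of $h$. Both $[\theta_0]_\beta$ and $\|\theta_0-t_0\|_\infty$ will be as small as we wish. Thus $\theta_\xi\in\Sigma$ and $I_z(\theta_0)\le(1+\eps)I_z(t_0)$.

The construction will also give disjoint sets $E_j\supset B_j=B(y_j,Rh)$ with $\vol(E_j\setminus B_j)=o(h^s)$. Outside their union the conditional density of $U$ will not depend on $\xi$. On $E_j$ it will depend only on $\xi_j=\pm1$ and will equal
\begin{equation}\label{cond}
p_\pm=\begin{cases}c_{\theta_0(y)\pm a}\pm az,\quad a=r\varphi((y-y_j)/h),& y\in B_j,\\ c_{\theta_0(y)}+O(r)z,& y\in E_j\setminus B_j .\end{cases}
\end{equation}

\step{Step 1: the known family, and $s=1$.}
For the first claim take $\theta_0=t_0$, $\eta_j^\pm=0$, $E_j=B_j$, and a grid of $M\asymp h^{-s}$ points.

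For the second claim with $s=1$, use the same grid and let $\theta_0$ be linear with a small slope $L_0$. Put $\omega=L_0h$ and $t_j=\theta_0(y_j)$, and define $\eta_j^\pm$ by
\[
\eta_j^\pm\big(t_j+\omega x\pm r\varphi(x)\big)=\pm r\varphi(x),\qquad x\in\R .
\]
Since $r/\omega\to0$, the argument is a diffeomorphism in $x$. These functions have disjoint supports for different $j$, and their $C^\gamma$ norms are $O(r\omega^{-\gamma})=o(1)$. Hence $c^\xi$ is a family in $\cC_\varrho(c)$ for large $N$, and \eqref{cond} holds with $E_j=B_j$.

\step{Step 2: nested hills for $s\ge2$.}
Choose $s<k<\beta/\gamma$ and put $\omega=h^k$. For a large integer $m$, place $m_1\asymp m^s$ disjoint balls of radius $1/m$ in $B(0,1/2)$. Iterating this pattern inside $B_0$, of radius $\rho_0$, gives balls of radius $\rho_l=\rho_0m^{-l}$ in generation $l$. Stop at a generation of radius
\[
\rho\asymp h^{(k-s)/(\beta-s)}\log N,\qquad\text{so that}\quad \omega\rho^{s-\beta}=o(h^s)\quad\text{and}\quad\rho/h\to\infty .
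\]
Let $y_1,\dots,y_M$ be the centers in this last generation. Then
\[
\frac{\log M}{\log(1/h)}\to\frac{\log m_1}{\log m}\cdot\frac{k-s}{\beta-s},
\]
which exceeds $s\kappa'$ if $m$ is large and $k$ is close to $\beta/\gamma$.

Let $\chi$ be smooth and radial, equal to one on $B(0,1/2)$ and to zero outside $B(0,1)$, with nonzero gradient in between. On the $i$th child of a ball, with center $x$ and radius $\rho_l$, put the hill
\[
L_0\rho_l^\beta(1+i/m_1)\,\chi((y-x)/\rho_l).
\]
Its own children stand on its plateau. Let $\chi_1$ be smooth, radial, nonincreasing in the radius, supported in $B(0,1/2)$, and equal to $1-|x|^2$ near $0$. On each last plateau put the peak $\omega(\rho/h)^2\chi_1((y-y_j)/\rho)$. Let $\theta_0$ be $t_0$ plus the sum of all hills and peaks.

The hills have seminorm $O(L_0)$. The peaks have seminorm of order $\omega h^{-2}\rho^{2-\beta}\le\omega h^{-s}\rho^{s-\beta}=o(1)$, and height $o(\rho^\beta)$. The gradients of these pieces are nonzero on disjoint sets, so $[\theta_0]_\beta\lesssim L_0$.

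With $t_j=\theta_0(y_j)$ we have $\theta_0(y)=t_j-\omega|y-y_j|^2/h^2$ on $B(y_j,2Rh)$. Define
\[
\eta_j^\pm\big(t_j-\omega x\pm r\Phi(x)\big)=\pm r\Phi(x),\qquad x\in\R .
\]
These functions are supported in $J_j=t_j+[-R^2\omega,R^2\omega]$ and have $C^\gamma$ norm $O(r\omega^{-\gamma})=o(1)$. Put $E_j=\theta_0^{-1}(J_j)$.

Because $\beta>s$, for large $m$ everything standing on a hill of generation $l$ has total height less than $L_0\rho_l^\beta/(2m_1)$, even after adding $R^2\omega$. This is half the gap between the heights of sibling hills. Also $J_j$ lies strictly above the last plateau under $y_j$. Consequently the intervals $J_j$ are disjoint, and $E_j$ meets that plateau exactly in $B_j$.

Let $y\in E_j\setminus B_j$, and let $l$ be the first generation in which $y$ is not on the plateau of the ancestor of $y_j$. By the same height bounds, $y$ lies on the flank of a higher sibling, at a place where $1/2\le\chi\le1-1/(4m_1)$. The radial slope there is $\gtrsim\rho_l^{\beta-1}$. Therefore
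\[
\vol(E_j\setminus B_j)\lesssim\sum_l\omega\rho_l^{s-\beta}\lesssim\omega\rho^{s-\beta}=o(h^s).
\]
Again $c^\xi\in\cC_\varrho(c)$ for large $N$, and \eqref{cond} holds.

\step{Step 3: the signs cannot all be recovered.}
Give $\xi$ the uniform prior and condition on the covariates. Put $H=(\sqrt{p_+}-\sqrt{p_-})^2$. On $B_j$ we have, uniformly in $y$,
\[
\sqrt{p_+}-\sqrt{p_-}=a\,(\partial_tc_{\theta_0}+z)/\sqrt{c_{\theta_0}}+o(r)\quad\text{in }L^2 .
\]
On $E_j\setminus B_j$ we have $H=O(r^2)$. By Bernstein's inequality for the covariates, with probability tending to one and for all $j$,
\[
\frac12\sum_{Y_i\in E_j}\int H_i\le\frac{(1+\eps)^2}2f_0x_V^2I_z(t_0)\log N=\frac{s\kappa'\log N}{(1+\eps)(2\beta+s)} .
\]
The Hellinger affinity $\mathcal A_j$ between the two laws of the observations in $E_j$ is thus at least $h^{s\kappa'/(1+\eps)+o(1)}$.

Let $\Lambda_i=\log(p_+/p_-)$ for observation $i$, and let $Q$ be the product law with factors proportional to $\sqrt{p_+p_-}$. The Bayes error for $\xi_j$ is
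\[
\pi_j=\tfrac12\mathcal A_j\,E_Q\exp\Big(-\tfrac12\Big|\sum_i\Lambda_i\Big|\Big)\ge\tfrac12\mathcal A_j\exp\Big(-\tfrac12E_Q\Big|\sum_i\Lambda_i\Big|\Big).
\]
The identities $H=4\sqrt{p_+p_-}\sinh^2(\Lambda/4)$ and $p_+-p_-=2\sqrt{p_+p_-}\sinh(\Lambda/2)$ give
\[
\sqrt{p_+p_-}\,\Lambda^2\le4H,\qquad|\sqrt{p_+p_-}\,\Lambda-(p_+-p_-)|\lesssim H\min(1,|\Lambda|).
\]
The functions $H/r^2$ are uniformly integrable, and $\Lambda\to0$ uniformly on compact subsets of $(0,1)^n$. So each $\Lambda_i$ has mean $o(r^2)$ and variance $O(r^2)$ under $Q$. There are $O(N_h)$ terms, whence $E_Q|\sum\Lambda_i|=o(\log N)$ and $\sum_j\pi_j\to\infty$.

The sets $E_j$ carry independent experiments. Any rule therefore recovers all signs with probability at most $\prod_j(1-\pi_j)\to0$. An estimator with error less than $r\varphi(0)$ recovers them all. The risk is thus at least $(1-o(1))r\varphi(0)\ge(1-\eps-o(1))\psi_N(V)$. Let $\eps\to0$, and in the second claim let $\kappa'\uparrow\kappa$.
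\end{proof}

The points $y_j$ of Step 2 satisfy the hypotheses of Lemma~\ref{sard}. The exponent in that lemma therefore cannot be lowered.

\begin{theorem}\label{thm}
Assume (R1)--(R3), and let $\kappa$ be given by \eqref{kappa}.
\begin{enumerate}[label=(\roman*)]
\item There is one sequence of estimators $\hat\theta_N$ with the following property. For every class $\cC$ of families that is bounded in $\|\cdot\|_\gamma$ and whose square roots form a compact subset of $C^1(\Theta;L^2)$,
\[
\sup_{c\in\cC}\ \sup_{\theta\in\Sigma}E\|\hat\theta_N-\theta\|_{\Y}\le(1+o(1))\,\psi_N\Big(\sup_{c\in\cC}V(c)\Big).
\]
\item If the family $c$ satisfies (R4), then
\[
\lim_{\varrho\to0}\ \limsup_{N\to\infty}\left|\frac{\cR_N(\cC_\varrho(c))}{\psi_N\big(\max\{\bar v(c),\kappa\bar\sigma^2(c)\}\big)}-1\right|=0,
\qquad
\lim_{N\to\infty}\frac{\cR_N(\{c\})}{\psi_N(\bar v(c))}=1 .
\]
\end{enumerate}
\end{theorem}

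\begin{proof}
(i) In Lemma~\ref{upper} choose $\eps$ with $C_d\eps\le1/d$. Let $d=d(N)$ tend to infinity so slowly that the bound of the lemma applies at sample size $N$. This does not involve $\cC$. It remains to show that $\limsup_d\sup_{\cC}V_d\le\sup_{\cC}V$.

Fix $(c,t)\in\cC\times\Theta_0$. Since $t$ is interior to $\Theta$, the function $\partial_t\sqrt{c_t}$ vanishes almost everywhere on $\{c_t=0\}$. The slope of $S$ is therefore its inner product in $L^2(c_t)$ with the score $2\partial_t\sqrt{c_t}/\sqrt{c_t}$. Approximate the score divided by $I(t)$ by a polynomial. Its slope is close to one and its variance is close to $1/I(t)$. Both properties persist in a neighborhood of $(c,t)$, where we may divide the polynomial by its slope. Likewise, an additive polynomial gives a $G$ whose variance is close to $\sigma^2(t)$ in a neighborhood. Finitely many such neighborhoods cover $\cC\times\Theta_0$, which proves (i).

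(ii) By the Arzel\`a--Ascoli theorem, $\cC_\varrho(c)$ satisfies the hypotheses of (i). As functions of $(c,t)$, the quantity $1/I$ is continuous and $\sigma^2$ is upper semicontinuous. Hence $\sup_{\cC_\varrho(c)}V\to V(c)$ as $\varrho\to0$. Part (i) and Lemma~\ref{lower} give the first limit.

For the second limit, only the upper bound remains. With $c$ known, choose on each segment a polynomial $S$ with slope within $5\eps'$ of one and variance at most $\bar v(c)+\eps$. Replace \eqref{est} by $\sum w_i\{S_i(U_i)+M_i(\tilde\theta(Y_i))\}$, where $M_i(t)=t-E_tS_i$ is now known. The bias and noise bounds in Lemma~\ref{upper} apply, with no isolated points.
\end{proof}

\begin{corollary}\label{price}
Under (R1)--(R4), as $N\to\infty$ and then $\varrho\to0$, the ratio $\cR_N(\cC_\varrho(c))/\cR_N(\{c\})$ has upper and lower limits equal to
\[
\max\Big\{1,\ \kappa\,\frac{\bar\sigma^2(c)}{\bar v(c)}\Big\}^{\beta/(2\beta+s)} .
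\]
Thus ignorance of the family costs nothing if and only if $\kappa\bar\sigma^2(c)\le\bar v(c)$. For $s\ge2$ this holds at every such family when $\gamma\ge\beta/s$. When $\gamma<\beta/s$, the ratio is arbitrarily large for suitable bivariate families and parameter intervals.
\end{corollary}

\begin{proof}
The formula follows from Theorem~\ref{thm}(ii) and the scaling of $A$. For the last statement, use Spearman's rho and, for odd $j$, the family
\begin{equation}\label{cos}
c_t(u)=1+t\,\frac{(j\pi)^4}{48}\cos(j\pi u_1)\cos(j\pi u_2)
\end{equation}
on a small interval around zero. Since $\int_0^1u\cos(j\pi u)\,du=-2/(j\pi)^2$, its Spearman's rho is $t$. We have $I(0)=(j\pi)^8/9216$ and $\sigma^2(0)=\Var_0\{12(U_1-\frac12)(U_2-\frac12)\}=1$. As $\Theta_0$ shrinks to $\{0\}$, the ratio $\bar\sigma^2/\bar v$ tends to $I(0)$, which is unbounded in $j$.
\end{proof}

\section{Numerical Illustration}\label{num}

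Table~\ref{tab} evaluates the ratio in Corollary~\ref{price} for two covariates and $\beta=4$, the smoothness matched to a local cubic fit. The entries are computed from the formula and are not simulations. The parameter is Spearman's rho, and $\Theta_0$ shrinks to independence. Here $\kappa=(2/\gamma-1)_+$. For the Gaussian copula with correlation $\rho$, Spearman's rho is $(6/\pi)\arcsin(\rho/2)$, so $\sigma^2(0)I(0)=\pi^2/9$.

\begin{table}[ht]
\centering
\begin{tabular}{lrrrrr}
\toprule
Family&$\sigma^2(0)I(0)$&$\gamma=1.02$&$\gamma=1.5$&$\gamma=1.9$&$\gamma\ge2$\\
\midrule
Gaussian&1.097&1.02&1&1&1\\
Family \eqref{cos}, $j=3$&6755&33.5&21.9&10.5&1\\
\bottomrule
\end{tabular}
\caption{\it Limiting ratio of the uniform minimax risks with unknown and known family, for $s=2$ and $\beta=4$.}\label{tab}
\end{table}

Both families are infinitely smooth. The index $\gamma$ describes the neighborhood over which a guarantee is required, that is, what the analyst is prepared to assume. Near the Gaussian family, the sample Spearman coefficient is almost efficient and little is at stake. For \eqref{cos} the one-parameter structure is very informative, and assuming $\gamma\ge2$ recovers all of its value.

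\section{Discussion}\label{disc}

In the setting studied here, the uniform accuracy available with the correct family is also available without naming any family, provided $\gamma>\beta/s$. Additional covariates slow the rate but lower the smoothness required of the family. Below this threshold and for $s\ge2$, the windows in which the family cannot be learned form a vanishing fraction of all windows. They can nevertheless determine the uniform risk.

The results are asymptotic, and the estimator was designed for the proof. Its finite-sample behavior has not been studied. As in \citet{muia}, the conditional margins are treated as known, and we also take $f$, $\beta$, $L$ and $\gamma$ as given. The parameter must be a linear functional of the copula. This covers Spearman's rho, Blomqvist's beta and Gini's gamma, but not Kendall's tau. The boundary case $s=1$, $\gamma=\beta$ is not settled. Families with several parameters would require a version of Lemma~\ref{sard} for vector-valued maps.

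\appendix
\section{Appendix}

\subsection{Optimal recovery kernels}

The next two lemmas adapt the duality used by \citet{donoho} to our setting.

\begin{lemma}\label{kernel}
For all $V,\eps>0$ there are a continuous, compactly supported kernel satisfying \eqref{opt} and weights satisfying \eqref{weights}.
\end{lemma}

\begin{proof}
Define $A_R(x_V)$ as $A(x_V)$, but for functions on $B(0,R)$. The two constraints bound $\varphi$ and its derivatives up to order $p$. By the Arzel\`a--Ascoli theorem, $A_R(x_V)\downarrow A(x_V)$ as $R\to\infty$.

The functional $\varphi\mapsto\varphi(0)$ has norm $A_R(x_V)$ with respect to $\max\{[\varphi]_\beta/L,\|\varphi\|_2/x_V\}$. The Hahn--Banach theorem gives $K\in L^2(B(0,R))$ and $B\ge0$ with
\[
\Big|\varphi(0)-\int K\varphi\Big|\le B[\varphi]_\beta,\qquad LB+x_V\|K\|_2\le A_R(x_V).
\]
In particular $K$ reproduces polynomials of degree $p$. Approximate $K$ in $L^2$ by a continuous function, compactly supported in the open ball, with the same moments up to order $p$. Subtracting the Taylor polynomial of $\varphi$ shows that $B$ changes arbitrarily little. This gives \eqref{opt}.

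By Bernstein's inequality, the measures $\{N'h^sf(y)\}^{-1}\sum_i\delta_{(Y_i-y)/h}$ converge weakly to Lebesgue measure on $B(0,R)$, in probability and uniformly in $y\in\Y$. Put
\[
w_i=\frac{(K+Q_y\mathbf 1_{B(0,R)})((Y_i-y)/h)}{N'h^sf(y)},
\]
where the polynomial $Q_y$ of degree $p$ makes the weights reproduce polynomials of degree $p$ exactly. The moment matrices converge to a positive definite limit, so $Q_y\to0$ uniformly. The rescaled Taylor remainders of the functions in $\Sigma$, divided by $r$, form a relatively compact set in the supremum norm. All assertions in \eqref{weights} now follow from the weak convergence.
\end{proof}

\begin{lemma}\label{extremal}
For all $x,\eps>0$ there is $\Phi\in C_c^\infty(\R)$ such that $\varphi(y)=\Phi(|y|^2)$ satisfies $[\varphi]_\beta<L$, $\|\varphi\|_2<x$ and $\varphi(0)>(1-\eps)A(x)$.
\end{lemma}

\begin{proof}
Average a nearly extremal function over the orthogonal group and convolve it with a narrow Gaussian density. Neither operation increases the seminorm or the $L^2$ norm, and the value at zero changes little. The result is radial and analytic, hence a smooth function of $|y|^2$. Its derivatives up to order $p$ are bounded, so multiplication by a wide radial cutoff increases the seminorm arbitrarily little. Finally multiply by a constant slightly less than one.
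\end{proof}

\subsection{A least favorable direction}

\begin{lemma}\label{direction}
Assume (R4), and let $t\in\Theta_0$ and $\eps>0$. There is $z\in C_c^\infty((0,1)^n)$, with zero univariate margins and $\int gz=0$, such that $\int(\partial_tc_t+z)^2/c_t<1/\sigma^2(t)+\eps$.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the closure in $L^2(c_t)$ of the additive functions with square integrable components. The functions $z/c_t$, where $z$ is smooth, compactly supported and has zero margins, lie in $\mathcal H^\perp$. We show that they are dense there.

Let $e\in L^2(c_t)$ be orthogonal to all of them. Taking $z=\partial_j\partial_k\chi$ with $j\ne k$ and $\chi\in C_c^\infty$ shows that all mixed distributional derivatives of $e$ vanish. So $e$ is additive. If $c_t$ is bounded below, then $e$ is square integrable for Lebesgue measure, and so are its components. If $n=2$, write $e=e_1(u_1)-e_2(u_2)$ and truncate both components at the same level. The truncated differences converge to $e$ and are dominated by $|e|$. In both cases $e\in\mathcal H$, which proves density.

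Let $g^\perp$ be the projection of $g$ on $\mathcal H^\perp$, so that $\|g^\perp\|^2=\sigma^2(t)$. Both $g^\perp/\sigma^2(t)$ and $\partial_tc_t/c_t$ lie in $\mathcal H^\perp$ and have inner product one with $g$. Their difference can therefore be approximated by functions $z/c_t$ as above with $\int gz=0$. Then $(\partial_tc_t+z)/c_t$ approximates $g^\perp/\sigma^2(t)$, whose squared norm is $1/\sigma^2(t)$.
\end{proof}

\end{document}
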